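# ON A SHORT PROOF OF THE SHARP BOUNDS FOR THE MINIMAL SMALLEST SINGULAR VALUE OF SUBFRAMES

Claude

*Autonomous unpublished manuscript*

*Abstract.* In this paper, we give a short proof of a theorem of Y. Liu. A real $n+1$ by $n$ matrix whose rows have norm at most $1$ has an $n$ by $n$ submatrix with smallest singular value at most $\frac{1}{\sqrt n}$, and the minimum over these submatrices equals $\frac{1}{\sqrt n}$ exactly when the rows are, up to signs, the vertices of a regular simplex on the unit sphere. We test each submatrix on the normal of a hyperplane through its rows and add the resulting inequalities. This one sum gives both the bound and the extremal matrices. We also prove the companion bound $\sqrt2\sin\frac{\pi}{2n}$, with its equality case, for real $n$ by $2$ matrices with $n\geqslant2$ and rows of norm at most $1$.

*Mathematics subject classification (2020):* 15A18, 42C15, 52A40.

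*Keywords and phrases:* Singular values, frames, erasures, regular simplex.

## 1. Introduction

In signal recovery, a vector in $\mathbb R^d$ is measured by the rows of a real $N$ by $d$ matrix $A$, and some of the measurements may be lost. If only $d$ of them survive, the sensitivity of the reconstruction to noise is governed by the smallest singular value of the surviving square submatrix. The worst case is described by the minimal smallest singular value
$$\mu(A)=\min_{S\subseteq\{1,\dots,N\},\,|S|=d}\sigma_d(A_S), \tag{1.1}$$
where $A_S$ consists of the rows with indices in $S$. Quantities of this kind occur in sensor selection and in phase retrieval (see, for example, [1], [2] and [10]).

In [9], Liu and Wang proved that $\mu(A)\leqslant\frac1{\sqrt n}$ for $n+1$ by $n$ matrices with rows of norm at most $1$. In [8, Theorem 2.3], Liu showed that equality characterizes the regular simplex up to signs. That proof first determines the norms of the rows and the coefficients of their linear dependence. It then splits $AA^T$ into $n+1$ positive semi-definite matrices, finds a common null vector, and solves linear systems for the entries of $AA^T$. It is the only earlier proof of the equality case known to us. In [8, Theorem 2.7], the corresponding problem was solved for $n$ by $2$ matrices with $n\geqslant4$. For unit vectors in the plane, the optimality of equally spaced lines appears already in [1, Theorem 2.1].

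In [5], Fincher studied the analogous problem for determinants by means of volumes of polytopes. We use the same choice of signs as in [5, Lemma 7], which puts the origin in the convex hull of the rows. Our summation is modelled on the classical weighted-sum proof of Euler's inequality $R\geqslant nr$ between the circumradius and the inradius of a simplex (see [4] and [7] for this inequality). None of these results is assumed below.

The contribution of this paper is a simpler proof of Liu's theorem, obtained by testing the submatrices on the facet normals of the simplex spanned by the rows. In the case of equality, each row is forced to be the negative of the normal of the opposite facet, and this gives all the norms and inner products at once. No decomposition of $AA^T$, no linear system for its entries, and no separate treatment of singular submatrices is needed. The planar theorem is included for completeness. Its proof is the familiar argument on angular gaps (see [1], [5] and [8]), arranged to handle the lengths of the rows at the same time.

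The paper is organized as follows. In Section 2, we prove the two theorems. In Section 3, we verify Liu's example of an equiangular frame that is not optimal. In Section 4, we deduce from the proof an estimate for nearly optimal $n+1$ by $n$ matrices.

## 2. On the minimal smallest singular value

Throughout, matrices are real, norms are Euclidean, and $\mathbf a_j$ denotes the $j$-th row of $A$. By the definition of the smallest singular value,
$$\sigma_d(A_S)^2=\min_{\|\mathbf u\|=1}\ \sum_{j\in S}\langle\mathbf a_j,\mathbf u\rangle^2 . \tag{2.1}$$
In particular, $\mu(A)$ is unchanged when the rows are permuted or multiplied by $-1$. Recall also that $n+1$ unit vectors in $\mathbb R^n$ are the vertices of a regular $n$-simplex if and only if all their pairwise inner products equal $-\frac1n$.

We first record what happens when a square matrix is tested on the normal of a hyperplane through its rows.

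LEMMA 2.1. *If $A_S$ is an $n$ by $n$ matrix, then there are a unit vector $\mathbf u$ and a number $h\geqslant0$ such that $\langle\mathbf a_j,\mathbf u\rangle=h$ for all $j\in S$. Moreover, $\sigma_n(A_S)\leqslant\sqrt n\,h$.*

*Proof.* Any $n$ points of $\mathbb R^n$ lie in an affine hyperplane. Let $\mathbf u$ be its unit normal, with the sign chosen so that $h\geqslant 0$, and apply (2.1). $\square$

We now prove the main theorem, which is [8, Theorem 2.3].

THEOREM 2.2. *Let $n\geqslant1$, and let $A$ be an $n+1$ by $n$ matrix with $\|\mathbf a_i\|\leqslant1$ for all $i$. Then*
$$\mu(A)\leqslant\frac1{\sqrt n}. \tag{2.2}$$
*Equality holds if and only if there are signs $\varepsilon_i\in\{-1,1\}$ such that $\varepsilon_1\mathbf a_1,\dots,\varepsilon_{n+1}\mathbf a_{n+1}$ are the vertices of a regular $n$-simplex on the unit sphere $S^{n-1}$. In particular, the bound is sharp.*

*Proof.* The rows are linearly dependent, so after changing the signs of some of them we can write
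$$\sum_{j=1}^{n+1}c_j\mathbf a_j=0,\qquad c_j\geqslant0,\qquad\sum_{j=1}^{n+1}c_j=1. \tag{2.3}$$
For each $i$, let $\mathbf u_i$ and $h_i$ be given by Lemma 2.1 for the rows other than $\mathbf a_i$. Taking the inner product of the relation in (2.3) with $\mathbf u_i$ gives the middle equality in
$$(1-c_i)\frac{\mu(A)}{\sqrt n}\ \leqslant\ (1-c_i)\,h_i\ =\ -c_i\langle\mathbf a_i,\mathbf u_i\rangle\ \leqslant\ c_i . \tag{2.4}$$
Summing over $i$, we obtain $\sqrt n\,\mu(A)\leqslant1$, which is (2.2).

If $\mu(A)=\frac1{\sqrt n}$, then equality holds throughout (2.4) for every $i$. The two ends give $c_i=\frac1{n+1}$, and hence $h_i=\frac1n$ and $\langle\mathbf a_i,\mathbf u_i\rangle=-1$. Since $\|\mathbf a_i\|\leqslant1$, this forces $\mathbf a_i=-\mathbf u_i$. Thus the rows are unit vectors with
$$\langle\mathbf a_j,\mathbf a_i\rangle=-\langle\mathbf a_j,\mathbf u_i\rangle=-\frac1n\qquad(j\neq i), \tag{2.5}$$
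and they form a regular simplex.

Conversely, if the rows form a regular simplex on $S^{n-1}$, then $A_SA_S^T=(1+\frac1n)I-\frac1nJ$ for every $S$ with $|S|=n$, where $J$ is the all-ones matrix. The largest eigenvalue of $J$ is $n$, so $\sigma_n(A_S)^2=\frac1n$. $\square$

REMARK 2.3. When the rows span a simplex with the origin in its interior, the $c_i$ are the barycentric coordinates of the origin, and $h_i$ is its distance to the facet opposite $\mathbf a_i$. The last inequality of (2.4) then says that the altitude $h_i/c_i$ is at most $1+h_i$. This is the link with Euler's inequality.

For matrices with two columns, we have the following theorem, which is stated for $n\geqslant4$ in [8, Theorem 2.7].

THEOREM 2.4. *Let $n\geqslant2$, and let $A$ be an $n$ by $2$ matrix with $\|\mathbf a_i\|\leqslant1$ for all $i$. Then*
$$\mu(A)\leqslant\sqrt2\,\sin\frac{\pi}{2n}. \tag{2.6}$$
*Equality holds if and only if there are signs $\varepsilon_i\in\{-1,1\}$ such that $\varepsilon_1\mathbf a_1,\dots,\varepsilon_n\mathbf a_n$ are, in some order, $n$ adjacent vertices of a regular $2n$-gon on the unit circle $S^1$. In particular, the bound is sharp.*

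*Proof.* After changing signs and reordering, we have $\mathbf a_j=r_j(\cos\theta_j,\sin\theta_j)$ with $0\leqslant r_j\leqslant1$ and $0\leqslant\theta_1\leqslant\dots\leqslant\theta_n<\pi$. Put $\mathbf a_{n+1}=-\mathbf a_1$, $r_{n+1}=r_1$ and $\theta_{n+1}=\theta_1+\pi$. The $n$ gaps $\delta_j=\theta_{j+1}-\theta_j$ are nonnegative and have sum $\pi$. Apply (2.1) to $\mathbf a_j$ and $\mathbf a_{j+1}$, with $\mathbf u$ perpendicular to the direction of angle $\frac12(\theta_j+\theta_{j+1})$. This gives
$$\mu(A)^2\leqslant\left(r_j^2+r_{j+1}^2\right)\sin^2\frac{\delta_j}2\qquad(1\leqslant j\leqslant n). \tag{2.7}$$
Some gap is at most $\frac\pi n$, and (2.6) follows.

If equality holds in (2.6), then (2.7) shows that no gap is less than $\frac\pi n$. Hence all the gaps equal $\frac\pi n$, and (2.7) then gives $r_j=1$ for all $j$.

Conversely, for $n$ adjacent vertices of a regular $2n$-gon on $S^1$, the matrices $A_SA_S^T$ have the eigenvalues $1\pm\cos\frac{k\pi}n$ with $1\leqslant k\leqslant n-1$. The least of these is $1-\cos\frac\pi n=2\sin^2\frac\pi{2n}$. $\square$

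## 3. On equiangular frames

The extremal frames of Theorem 2.2 are equiangular, but equiangularity does not imply optimality in other sizes. The following example is from [8, Lemma 3.1], where the frame is attributed to [3]. It is not used in Section 2.

LEMMA 3.1. *Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\mathbb R^4$, and let $F$ be the $6$ by $4$ matrix with rows*
$$\mathbf f_k^{\pm}=\frac{\mathbf e_1\pm\sqrt2\,\mathbf e_k}{\sqrt3},\qquad k=2,3,4. \tag{3.1}$$
*These rows form an equiangular frame of unit vectors, and $\mu(F)=0$. On the other hand, $\mu(A)>0$ for some $6$ by $4$ matrix $A$ with unit rows.*

*Proof.* The rows are unit vectors that span $\mathbb R^4$, and their pairwise inner products are $\pm\frac13$. Since $\mathbf f_2^++\mathbf f_2^-=\mathbf f_3^++\mathbf f_3^-$, we have $\mu(F)=0$. For $A$, normalize the rows $(1,t,t^2,t^3)$ with $t=1,\dots,6$. Any four of them are independent, by Vandermonde's determinant. $\square$

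## 4. On an application to the stability of frames

Theorem 2.2 says that, among frames of $n+1$ vectors in the unit ball of $\mathbb R^n$, the regular simplex up to signs is the only one that best withstands a single erasure. For frame design (see, for example, [6] for related robustness questions), it is useful to know that a nearly optimal frame has nearly the same norms and inner products. This follows by keeping track of the losses in (2.4).

COROLLARY 4.1. *Let $A$ be as in Theorem 2.2, and suppose that $\mu(A)=\frac{1-\eta}{\sqrt n}$ with $0\leqslant\eta\leqslant\frac12$. Then, after changing the signs of some rows, one has for all $i\neq j$*
$$1-\|\mathbf a_i\|\leqslant2(n+1)\eta,\qquad\Big|\langle\mathbf a_i,\mathbf a_j\rangle+\frac1n\Big|\leqslant2\sqrt{(n+1)\eta}+4\eta. \tag{4.1}$$

*Proof.* We keep the notation of the proof of Theorem 2.2. The losses in (2.4) are nonnegative, and their total is
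$$\sum_{i=1}^{n+1}(1-c_i)\Big(h_i-\frac{1-\eta}n\Big)+\sum_{i=1}^{n+1}c_i\big(1+\langle\mathbf a_i,\mathbf u_i\rangle\big)=\eta. \tag{4.2}$$
The two ends of (2.4) give $c_i\geqslant\frac{1-\eta}{n+1-\eta}\geqslant\frac1{2(n+1)}$, and so $1-c_i=\sum_{j\neq i}c_j\geqslant\frac14$. Therefore (4.2) yields
$$\Big|h_i-\frac1n\Big|\leqslant4\eta,\qquad 1+\langle\mathbf a_i,\mathbf u_i\rangle\leqslant2(n+1)\eta. \tag{4.3}$$
The second inequality gives the first claim in (4.1). It also gives
$$\|\mathbf a_i+\mathbf u_i\|^2\leqslant2+2\langle\mathbf a_i,\mathbf u_i\rangle\leqslant4(n+1)\eta. \tag{4.4}$$
The second claim now follows from $\langle\mathbf a_i,\mathbf a_j\rangle=\langle\mathbf a_i+\mathbf u_i,\mathbf a_j\rangle-h_i$. $\square$
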